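# Using Actuator Saturation to Remove the Long-Run Effect of Stealthy Attacks on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shows that actuator saturation limits can be turned against stealthy adversaries. We consider a known linear Gaussian plant of spectral radius at most one. The adversary overrides all inputs at every time step within the actuator limits, forges every measurement outside a public trusted set, and knows everything except future randomness. We start from any controller that keeps a margin from the limits and bounded fourth moments of the state, and we drive the actuators to their limits at rare random times. If the trusted measurements make the unforced plant observable and the nominal state has a long-run distribution, then every attack either raises an alarm or leaves that distribution unchanged. The attack-free trajectory is altered on a vanishing fraction of time steps, and no secret key or condition on the zeros is needed. For periodic trusted sets, a nonzero input matrix, and nondegenerate process noise, observability is also necessary. Over $K$ steps, an expected $M\le K^{2/3}$ altered steps suffice to certify a positive definite quadratic cost against all attacks with slack $O(K/\sqrt M)$. This order is optimal when the process noise is nondegenerate and the plant admits covert excursions. The guarantees concern totals and averages over time, not individual time steps.

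## I. Introduction

A cyber-physical system is operated through the measurements that reach its controller. An adversary who alters both these measurements and the actuator commands can damage the plant while showing the operator a healthy one, as Stuxnet did [1]. Protecting every sensor and actuator at all times is rarely affordable. A designer usually has only a few hardened sensors, or short periods during which measurements are authenticated.

Linear theory says that this is often insufficient. If the adversary can move the state without changing the trusted measurements, then no monitor can notice, even one that injects a secret probing signal [2, Theorems 4.5 and 4.7]. Griffioen, Krogh, and Sinopoli [3] therefore accept that stealthy attacks will occur and bound the time a system can spend under them. Their bound uses the fact that the adversary acts through the same saturating actuators as the defender.

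In this article we use that fact actively. When a command lies on the boundary of the feasible set, the adversary can only move it back into the set. A short burst of suitably chosen boundary commands makes the adversary's effect on a state estimate one-sided: a chosen component of the state can be exaggerated, but it cannot be concealed. If the burst starts at an unpredictable time, the state being examined is already fixed when the adversary learns of it.

We obtain three results for linear Gaussian plants of spectral radius at most one, controlled with a margin from the limits and with bounded fourth moments.

1. Suppose the *unforced* plant is observable from the trusted measurements and the nominal state has a long-run distribution. Then a defense that intervenes on a zero fraction of time steps forces every undetected attack to preserve that distribution (Theorem 2). The actuators may be under attack at every step.
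2. For periodic trust schedules, a nonzero input matrix, and nondegenerate process noise, such a defense exists only under this observability condition (Theorem 3).
3. Under observability, the true quadratic cost over $K$ steps can be bounded from the data, against all attacks, with slack $O(M+K/\sqrt M)$ when $M$ steps are altered on average (Theorem 1). For plants with covert excursions and nondegenerate process noise, the order $K/\sqrt M$ cannot be improved for $M\le K^{2/3}$, even with secret keys (Theorem 4).

The model and the actuator limits are assumed to be known exactly. The results do not exclude an isolated covert excursion, so they complement the per-step bounds of [3].

Section II reviews earlier work, and Section III states the model. Section IV constructs the defense and describes the biases left to the adversary. Section V proves the safety guarantees, and Section VI proves the converses. Section VII gives an example, and Section VIII concludes.

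## II. Previous Work

### A. Detection

Covert attacks [4] and zero-dynamics attacks [2] leave the received outputs unchanged. Physical watermarking [5], [6] exposes forged measurements by means of a private input. Dynamic watermarking [6] restricts undetected sensor attacks to zero average power, and our long-run guarantee is modeled on this form of statement. It requires, however, honest actuators and a watermark that the adversary cannot read.

Other defenses change what the adversary faces. They modify the plant or its sensors [7], vary its parameters secretly [8], or sample faster than they actuate [9]. The defense given here leaves the plant and the sampling as they are.

### B. Response

Software rejuvenation [10] and intermittent authentication [11] create periods during which data can be trusted. For sensor attacks, such periods can bound the estimation error that a stealthy adversary causes [11]. For attacks on all inputs and outputs, [3] gives sufficient conditions on their length for probabilistic safety. These results bound the effect of a stealthy attack but do not remove it.

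### C. Trust and Saturation

Saturation has been used to shrink the adversary's reachable set [3], [12]. A recent study [13] notes that clipping can spoil a zero-dynamics attack, while a covert adversary who knows the limits and forges all outputs stays hidden. We are not aware of earlier work that saturates the actuators deliberately to obtain a guarantee against all attacks.

Several of our ingredients come from elsewhere. Detecting tampering by making errors one-sided is the principle of Berger codes [14] and integrity codes [15]. The bursts are the extremal inputs of time-optimal control [16], Lemma 2 is an explicit form of bounded null controllability [17], and Lemma 3 adapts tomographic inversion [18]. The rate $K/\sqrt M$ is familiar from label-efficient prediction [19]. Our lower bound uses the sparse signaling behind the square-root law of covert communication [20].

The question answered here is the following: which trusted measurements, and how much time at saturation, does a designer need so that an undetected adversary gains nothing on average?

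## III. Problem Formulation

### A. System Model

The plant is

$$x_{k+1}=Ax_k+B(u_k+u_k^a)+w_k,\qquad y_k=Cx_k+y_k^a+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$. The defender issues $u_k$ and receives $y_k$, and the adversary chooses the biases $u_k^a$ and $y_k^a$. The initial state and the noise vectors $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent.

The *trust schedule* is a fixed, public sequence of diagonal matrices $\Gamma_k$ with entries in $\{0,1\}$. It marks the measurements that cannot be forged:

$$\Gamma_ky_k^a=0 .$$

A constant $\Gamma_k$ describes hardened sensors, and $\Gamma_k\in\{0,I\}$ describes the trusted periods of [3]. Unlike [3], we allow the inputs to be attacked during those periods too.

Let $\mathcal F_k$ be generated by $x_0$, the adversary's private randomness, and the noise and the defender's random draws at steps $0,\dots,k-1$. An *attack* is any choice of biases that respects the trust schedule and the limits (2) below, with $u_k^a$ and $y_k^a$ measurable with respect to $\mathcal F_{k+1}$. Thus the adversary sees the state, the current noise, and each random draw as soon as it is made. Only future noise and future draws are unknown. Note that $x_k$ is $\mathcal F_k$-measurable.

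### B. Saturation Limits

Commanded and applied inputs satisfy

$$u_k\in\mathcal U,\qquad u_k+u_k^a\in\mathcal U, \tag{2}$$

where $\mathcal U$ is compact and convex with $0$ in its interior. Fix $\varepsilon\in(0,1)$ and let $\mathcal U_\varepsilon=(1-\varepsilon)\mathcal U$, so that $\mathcal U_\varepsilon+\varepsilon\mathcal U=\mathcal U$.

The designer supplies a *nominal controller*, which is any causal map from output sequences to inputs $u_k^0$. Let $x_k^0$ be the state it produces with no attack and the same noise.

**Assumption 1.** The spectral radius of $A$ is at most one, the nominal controller takes values in $\mathcal U_\varepsilon$, and $\sup_k\mathbb E|x_k^0|^4<\infty$.

The long-run results also need a limit to compare against.

**Assumption 2.** Almost surely, $\sup_K\frac1K\sum_{k<K}|x_k^0|^4<\infty$ and the empirical distribution of $x_0^0,\dots,x_{K-1}^0$ converges weakly to a nonrandom probability distribution $\mu$.

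Both moment conditions are automatic when $A$ is Schur stable and $\mathbb E|x_0|^4<\infty$.

### C. State Estimation

**Definition 1.** The plant is *observable from the trusted measurements* if there is an $L\ge1$ such that

$$O_s=\sum_{j=0}^L(CA^j)^T\Gamma_{s+j}CA^j\succ0\quad\text{for all }s\ge0 .$$

This condition does not involve $B$. For constant $\Gamma_k=\Gamma$, it is observability of $(A,\Gamma C)$. It also holds when $A$ is invertible, $(A,C)$ is observable, and $n$ consecutive fully trusted steps recur periodically, however long the period.

Under this condition, let $F_{s,j}=O_s^{-1}(CA^j)^T\Gamma_{s+j}$. At time $s+L$ the defender can compute the least squares estimate

$$\tilde x_s=\sum_{j=0}^LF_{s,j}\Big(y_{s+j}-\sum_{i<j}CA^{j-1-i}Bu_{s+i}\Big).$$

Substituting (1) gives

$$\tilde x_s=x_s+\nu_s+\sum_{i=0}^{L-1}H_{s,i}u^a_{s+i}, \tag{3}$$

where

$$H_{s,i}=\sum_{j=i+1}^LF_{s,j}CA^{j-1-i}B,\qquad 
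\nu_s=\sum_{j=0}^LF_{s,j}\Big(v_{s+j}+\sum_{i<j}CA^{j-1-i}w_{s+i}\Big).$$

The vector $\nu_s$ is Gaussian with mean zero and known covariance $\Sigma_s$. It is independent of $\mathcal F_s$ and the defender's draws, and it is $\mathcal F_{s+L+1}$-measurable.

Below, $c$ denotes a constant that may change from line to line but does not depend on the time step, the horizon, the challenge rates introduced later, or the attack. The schedule has finitely many patterns of length $L+1$, so the matrices above are uniformly bounded. Hence, under every attack,

$$|\tilde x_s-x_s|\le c\Big(1+\sum_{j=0}^L\big(|w_{s+j}|+|v_{s+j}|\big)\Big). \tag{4}$$

### D. Detection

A *defense* is a causal, possibly randomized rule that issues $u_k\in\mathcal U$ and may raise an alarm. Its *data* are its received outputs, its inputs, and its draws. As with the estimator and detector in [3], its own computations are assumed to be protected.

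**Definition 2.** A defense *neutralizes stealthy attacks* at level $\delta\in(0,1)$ if both of the following hold.

(a) With no attack, the probability that an alarm is ever raised is at most $\delta$, and almost surely $(x_k,u_k)=(x_k^0,u_k^0)$ outside a set of time steps of density zero.

(b) Under every attack, almost surely, either an alarm is raised or the empirical distribution of the true state converges weakly to $\mu$.

In particular, let $\mathcal S$ be a safe set with $\mu(\partial\mathcal S)=0$. An adversary who is never detected leaves the state in $\mathcal S$ for exactly the nominal fraction $\mu(\mathcal S)$ of the time.

## IV. Stealthy Adversaries Under Saturation

In Sections IV and V, Assumption 1 holds and the plant is observable from the trusted measurements.

### A. One-Sided Bias Set

A *challenge* at time $s$ in the direction of a unit vector $\xi$ consists of the inputs

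$$u_{s+i}\in\arg\min_{u\in\mathcal U}\ \xi^TH_{s,i}u,\qquad i=0,\dots,L-1, \tag{5}$$

where we take the minimizer of least norm. Lemma 1 describes the biases that remain available to the adversary.

**Lemma 1.** If a challenge is made at time $s$ in direction $\xi$, then under every attack

$$\xi^T\tilde x_s\ \ge\ \xi^T(x_s+\nu_s),$$

with equality when there is no attack.

*Proof.* By (2), $u_{s+i}+u_{s+i}^a$ is feasible in (5). Hence $\xi^TH_{s,i}u^a_{s+i}\ge0$ for every $i$, and the claim follows from (3). ∎

### B. Recovery

A challenge disturbs the plant by a known amount $d_k$, given by

$$d_{k+1}=Ad_k+B(u_k-u_k^0),\qquad d_0=0 .$$

We feed $y_k-Cd_k$ to the nominal controller in place of $y_k$. With no attack, linearity then gives $x_k=x_k^0+d_k$. Lemma 2 shows that the disturbance can be removed in a fixed time.

**Lemma 2.** There is a $T>L$ with the following property. If $d_s=0$ and a challenge is made at time $s$, then inputs $u_k\in u_k^0+\varepsilon\mathcal U$ can be chosen causally for $s+L\le k<s+T$ so that $d_{s+T}=0$.

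*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. For $N\ge1$, set $t=n(N+L)$ and

$$p(z)=\prod_{i=1}^n\Big(z^{N+L}-\frac1N\sum_{j=0}^{N-1}\lambda_i^{N+L-j}z^j\Big)=z^t+\sum_{j=0}^{t-L-1}p_jz^j .$$

The coefficients are real because complex eigenvalues occur in conjugate pairs. The $i$th factor vanishes at $\lambda_i$, so $p(A)=0$ by the Cayley–Hamilton theorem. In each subtracted polynomial, the coefficients have moduli at most $1/N$, and these moduli sum to at most one. Expanding the product therefore gives $|p_j|\le2^n/N$.

Let $g_i=u_{s+i}-u^0_{s+i}$ for $0\le i<L$, and let $T=L+t$. For each $i$ and each $j\le t-L-1$, add $p_jg_i$ to the nominal input at time $s+i+t-j$. All these times lie between $s+L+1$ and $s+T-1$. The total addition at any step has norm at most $L2^n\operatorname{diam}(\mathcal U)/N$, so it lies in $\varepsilon\mathcal U$ for $N$ large. Finally,

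$$d_{s+T}=\sum_{i=0}^{L-1}A^{L-1-i}p(A)Bg_i=0 .\qquad∎$$

### C. The Defense

Choose *challenge rates* $q_k\in(0,1]$. At each step the defender independently draws $\theta_k\in\{0,1\}$ with $\Pr(\theta_k=1)=q_k$, and a direction $\xi_k$ uniform on the unit sphere.

An *episode* is a challenge followed by its recovery, and it lasts $T$ steps. Let $a_k=1$ if no episode started before $k$ is still running at $k$, and let $a_k=0$ otherwise. An episode with direction $\xi_k$ starts whenever $a_k\theta_k=1$. Outside episodes, $u_k=u_k^0$.

By Lemma 2, every input lies in $\mathcal U$, the sequence $d_k$ is uniformly bounded, and $d_k=0$ whenever $a_k=1$. With no attack, the state and input are therefore nominal outside episodes.

## V. Safety

### A. Monotone Scores

Lemma 1 bounds a single noisy projection of the state. To reach other functions of the state, we need unbiased estimates that can only increase with that projection.

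**Definition 3.** A function $f:\mathbb R^n\to\mathbb R$ is *auditable* if there are measurable scores $\psi_k(\xi,z)$, nondecreasing in $z$ and satisfying $|\psi_k(\xi,z)|\le c(1+z^2)$, such that

$$\mathbb E\,\psi_k\big(\xi_k,\xi_k^T(x+\nu_k)\big)=f(x)\quad\text{for all }x\text{ and }k .$$

Every auditable function satisfies $|f(x)|\le c(1+|x|^2)$. Lemma 3 supplies the functions we need.

**Lemma 3.** The following functions are auditable:

(i) $f(x)=x^TWx$ with $W\succ0$;

(ii) $f(x)=f_\infty+\int_{|t|\le r_0}\operatorname{Re}\big(\varphi(t)e^{\mathrm it^Tx}\big)dt$, with $f_\infty\in\mathbb R$, $r_0<\infty$, and $\varphi$ bounded and measurable.

Every compactly supported continuous function is a uniform limit of functions of type (ii).

*Proof.* (i) Let $\omega(\xi)=n(\det W)^{-1/2}(\xi^TW^{-1}\xi)^{-(n+2)/2}$. Writing $x^TWx=\mathbb E(g^Tx)^2$ with $g\sim\mathcal N(0,W)$ and passing to polar coordinates gives $x^TWx=\mathbb E[\omega(\xi_k)(\xi_k^Tx)^2]$. Take

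$$\psi_k(\xi,z)=\omega(\xi)\big(2\max(z,0)^2-\xi^T\Sigma_k\xi\big).$$

This score is nondecreasing because $\omega>0$. Since $\omega$ is even and $\xi_k$ is symmetric, replacing $2\max(z,0)^2$ by $z^2$ does not change its expectation. The subtracted term then cancels the noise variance.

(ii) Let $s_n$ be the area of the unit sphere, and take

$$\psi_k(\xi,z)=f_\infty+s_n\int_0^{r_0}r^{n-1}e^{r^2\xi^T\Sigma_k\xi/2}\operatorname{Re}\big(\varphi(r\xi)e^{\mathrm irz}\big)dr+\lambda z .$$

The integral and its derivative in $z$ are uniformly bounded, so the score is nondecreasing for a large constant $\lambda$. At $z=\xi_k^T(x+\nu_k)$, the term $\lambda z$ has mean zero by the symmetry of $\xi_k$. Averaging over $\nu_k$ cancels the factor $e^{r^2\xi^T\Sigma_k\xi/2}$. Averaging over $\xi_k$ then gives $f(x)$ in polar coordinates.

For the last claim, convolve with an approximate identity made of Schwartz functions whose Fourier transforms have compact support. ∎

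Fix an auditable $f$. Define the true cost, the nominal cost, and the defender's statistic by

$$J_K=\sum_{k<K}f(x_k),\qquad J_K^0=\sum_{k<K}f(x_k^0),\qquad S_K=\sum_{k<K}\frac{a_k\theta_k}{q_k}\,\psi_k(\xi_k,\xi_k^T\tilde x_k).$$

The inputs of the defense do not depend on $f$, so the same data serve for every cost. For the analysis, let

$$Y_k=a_k\Big(\frac{\theta_k}{q_k}\psi_k\big(\xi_k,\xi_k^T(x_k+\nu_k)\big)-f(x_k)\Big),\qquad G_k=1+|x_k|^2+\sum_{j<T}|w_{k+j}|^2 .$$

The variables $x_k$ and $a_k$ are $\mathcal F_k$-measurable. The variables $\theta_k$, $\xi_k$, and the noise from step $k$ onward are independent of $\mathcal F_k$ and of one another. Under every attack, therefore,

$$\mathbb E[Y_k|\mathcal F_k]=0,\qquad \mathbb E[Y_k^2|\mathcal F_k]\le\frac{c(1+|x_k|^4)}{q_k},\qquad \mathbb E[\theta_kG_k|\mathcal F_k]\le cq_k(1+|x_k|^4). \tag{6}$$

Also, $Y_k$ is $\mathcal F_{k+L+1}$-measurable. Hence the $Y_k$ form a martingale difference sequence along each residue class modulo $L+1$.

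**Lemma 4.** There is a constant $c_0$ such that

$$R_K=\Big|\sum_{k<K}Y_k\Big|+c_0\sum_{k<K}\theta_kG_k$$

satisfies $J_K\le S_K+R_K$ under every attack, and $S_K\le\min(J_K,J_K^0)+R_K$ with no attack.

*Proof.* Lemma 1 and the monotonicity of the scores give

$$S_K\ge\sum_{k<K}Y_k+\sum_{k<K}a_kf(x_k), \tag{7}$$

with equality when there is no attack. If $a_k=0$, then $s<k<s+T$ for some $s$ with $\theta_s=1$. The applied inputs are bounded, so $|f(x_k)|\le cG_s$. The terms of $J_K$ missing from (7) thus have total magnitude at most $c_0\sum_{s<K}\theta_sG_s$. This proves the bounds involving $J_K$.

With no attack, $x_k=x_k^0$ when $a_k=1$. The same bound on the missing terms holds for $J_K^0$, because $x_k-x_k^0=d_k$ is bounded. ∎

### B. Finite-Horizon Certificate

Theorem 1 turns $S_K$ into an upper bound on the true cost that holds whether or not the attack is stealthy.

**Theorem 1.** Suppose Assumption 1 holds and the plant is observable from the trusted measurements. Let $f$ be auditable and let $\delta\in(0,1)$. There are constants $b$ and $c_1$ such that the following holds for all $K\ge1$ and $q\in(0,1]$. Run the defense with $q_k=q$, and define

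$$\Delta=c_1\big(qK+\sqrt{K/q}\big),\qquad 
\hat J_K=\begin{cases}S_K+\Delta&\text{if }\sum_{k<K}|\tilde x_k|^4\le bK,\\ \infty&\text{otherwise.}\end{cases}$$

(i) Under every attack, $\Pr(J_K\le\hat J_K)\ge1-\delta$.

(ii) With no attack, $\Pr\big(\hat J_K\le\min(J_K,J_K^0)+2\Delta\big)\ge1-\delta$.

(iii) The expected number of steps $k<K$ that lie in episodes is at most $TqK$.

*Proof.* By (4), $\mathbb E|\tilde x_k-x_k|^4\le c$ under every attack. With no attack, Assumption 1 and the boundedness of $d_k$ also give $\mathbb E|\tilde x_k|^4\le c$. Consider the events

$$\mathcal E_1=\Big\{\sum_{k<K}|\tilde x_k-x_k|^4\le bK\Big\},\qquad \mathcal E_2=\Big\{\sum_{k<K}|\tilde x_k|^4\le bK\Big\}.$$

By Markov's inequality, we can choose $b$ so that $\Pr(\mathcal E_1)\ge1-\delta/4$ under every attack and $\Pr(\mathcal E_2)\ge1-\delta/4$ with no attack.

Let $\tau$ be the first $k$ for which $\sum_{j\le k}|x_j|^4>16bK$. Then $\{k<\tau\}\in\mathcal F_k$, and $\tau\ge K$ on $\mathcal E_1\cap\mathcal E_2$. Let $R_K^\tau$ be $R_K$ with both sums restricted to $k<\tau$. The variables $Y_k1_{\{k<\tau\}}$ are orthogonal when their indices differ by more than $L$. Hence (6) gives

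$$\mathbb E\Big(\sum_{k<\min(K,\tau)}Y_k\Big)^2\le\frac cq\,\mathbb E\sum_{k<\min(K,\tau)}(1+|x_k|^4)\le\frac{c(1+16b)K}{q}.$$

In the same way, $\mathbb E\sum_{k<\min(K,\tau)}\theta_kG_k\le c(1+16b)qK$. For $c_1$ large, Markov's inequality gives $\Pr(R_K^\tau\le\Delta)\ge1-\delta/2$ under every attack.

On $\mathcal E_1\cap\{R_K^\tau\le\Delta\}$, either $\mathcal E_2$ fails and $\hat J_K=\infty$, or $R_K\le\Delta$. In both cases Lemma 4 gives $J_K\le\hat J_K$, which proves (i). Intersecting with $\mathcal E_2$ and using the second part of Lemma 4 proves (ii). Each episode lasts $T$ steps and requires $\theta_k=1$, which proves (iii). ∎

Suppose the operator raises an alarm when $\hat J_K$ exceeds a threshold $\bar J$. Then no attack produces $J_K>\bar J$ without an alarm, except with probability $\delta$. The false alarm probability is at most $\delta+\Pr(J_K^0>\bar J-2\Delta)$. With $q=K^{-1/3}$, both the margin $\Delta$ and the expected number of altered steps are $O(K^{2/3})$.

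Corollary 1 applies the certificate to safety constraints.

**Corollary 1.** Under the hypotheses of Theorem 1, let $\mathcal S$ be a Borel safe set, let $\mathcal S_0$ be a compact subset of its interior, and let $\beta>0$. With $q=K^{-1/3}$, the defender can compute a number that, under every attack, is at least $\#\{k<K:x_k\notin\mathcal S\}$ with probability at least $1-\delta$. With no attack, this number is at most

$$\#\{k<K:x_k^0\notin\mathcal S_0\}+\beta K+O(K^{2/3})$$

with probability at least $1-\delta$. The implied constant depends on $\mathcal S$, $\mathcal S_0$, $\beta$, and $\delta$.

*Proof.* Take a compactly supported continuous $g$ with $1_{\mathcal S_0}\le g\le1_{\mathcal S}$. By Lemma 3, some $\tilde g$ of type (ii) lies uniformly within $\beta/2$ of $g$. Then $f=1-\tilde g+\beta/2$ is auditable and satisfies $1_{\mathcal S^c}\le f\le1_{\mathcal S_0^c}+\beta$. Apply Theorem 1. ∎

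**Remark 1.** The defender need not know which measurements are honest. Suppose the adversary respects at least one of $m$ candidate schedules, each satisfying Definition 1. Assign each challenge to a uniformly drawn candidate, form one certificate per candidate with rate $q/m$ and level $\delta/m$, and report the largest. The proof above applies to each respected schedule, so Theorem 1 remains valid with larger constants.

### C. Long-Run Safety

Letting the challenge rate decay removes both the price of the defense and the margin left to the adversary.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and the plant is observable from the trusted measurements. For every $\delta\in(0,1)$, there is an alarm rule with which the defense with $q_k=(k+1)^{-1/3}$ neutralizes stealthy attacks at level $\delta$.

*Proof.* Let $\mathcal G=\{\sup_K\frac1K\sum_{k<K}|x_k|^4<\infty\}$. We first show that, under every attack and for every auditable $f$,

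$$R_K/K\to0\quad\text{almost surely on }\mathcal G. \tag{8}$$

For a positive integer $b$, let $\tau_b$ be the first $k$ with $\sum_{j\le k}|x_j|^4>b(k+1)$. Summation by parts bounds $\sum_{k<\tau_b}(1+|x_k|^4)(k+1)^{-4/3}$ by a constant depending only on $b$. By (6),

$$\mathbb E\sum_{k<\tau_b}\frac{Y_k^2}{(k+1)^2}<\infty,\qquad \mathbb E\sum_{k<\tau_b}\frac{\theta_kG_k}{k+1}<\infty .$$

Martingale convergence, applied along each residue class, shows that $\sum_{k<\tau_b}Y_k/(k+1)$ converges almost surely. Kronecker's lemma then gives $R_K/K\to0$ on $\{\tau_b=\infty\}$. The union of these events is $\mathcal G$, which proves (8).

By (4) and the strong law of large numbers, $\mathcal G$ coincides almost surely with the event $\{\sup_K\frac1K\sum_{k<K}|\tilde x_k|^4<\infty\}$, which depends only on the defender's data.

By Lemma 3, there is a sequence $f_1,f_2,\dots$ of functions of type (ii), closed under negation, that uniformly approximates every compactly supported continuous function. Write $S_K(f_i)$ and $J_K(f_i)$ for the corresponding statistic and cost, and define

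$$D_K=\sum_{i\le K}2^{-i}\min\Big\{1,\ \max\Big(\frac{S_K(f_i)}K-\int f_i\,d\mu,\ 0\Big)\Big\}.$$

With no attack, $\mathcal G$ holds almost surely by Assumption 2 and the boundedness of $d_k$. Lemma 4, (8), and Assumption 2 then give $D_K\to0$ almost surely.

Choose $K_1<K_2<\cdots$ so that, with no attack, $\Pr(\sup_{K\ge K_j}D_K>1/j)\le\delta2^{-j-1}$. Set $\eta_K=1/j$ for $K_j\le K<K_{j+1}$, and $\eta_K=1$ for $K<K_1$. Also choose $b$ so that, with no attack, $\sup_K\frac1K\sum_{k<K}|\tilde x_k|^4\le b$ with probability at least $1-\delta/2$. Raise an alarm at time $K+L-1$ if

$$D_K>\eta_K\qquad\text{or}\qquad\sum_{k<K}|\tilde x_k|^4>bK .$$

The total false alarm probability is at most $\delta$. Since $\mathbb E\sum_k\theta_k/(k+1)<\infty$, Kronecker's lemma shows that the episodes have density zero almost surely. This proves part (a) of Definition 2.

Now consider any attack, and work on the event that no alarm is raised. There $\mathcal G$ holds almost surely and $D_K\to0$. Lemma 4 and (8) give, for every $i$,

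$$\limsup_K\frac{J_K(f_i)}K\le\limsup_K\frac{S_K(f_i)}K\le\int f_i\,d\mu .$$

Applying this to $-f_i$ as well shows that $J_K(f_i)/K\to\int f_i\,d\mu$. Hence the empirical averages of all compactly supported continuous functions converge to their integrals under $\mu$. Since $\mu$ is a probability distribution, this is weak convergence, which proves part (b). ∎

When no alarm is raised, the empirical fourth moments stay bounded. Consequently, the long-run average of every quadratic state cost also equals its nominal value. This holds even if the nominal controller relies on measurements that the adversary can forge.

## VI. Limits of Any Defense

The results of this section apply to all defenses, including those whose random draws are kept secret.

### A. Necessity of Observability

An unobservable direction need not be directly reachable by the actuators. Theorem 3 shows that the adversary can exploit it nonetheless, by correlating the attack with the noise.

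**Theorem 3.** Suppose Assumptions 1 and 2 hold, $\Gamma_k$ is periodic, $Q\succ0$, and $B\ne0$. For any $\delta\in(0,1)$, a defense that neutralizes stealthy attacks at level $\delta$ exists if and only if the plant is observable from the trusted measurements.

*Proof.* Sufficiency is Theorem 2. Suppose observability fails, and take any defense satisfying part (a) of Definition 2. We construct an attack that preserves the law of the defender's data but changes the long-run distribution of the state.

Let $P$ be the period, and let $\mathcal V_k=\{x:\Gamma_{k+j}CA^jx=0\text{ for all }j\ge0\}$. These subspaces are periodic in $k$ and satisfy $A\mathcal V_k\subseteq\mathcal V_{k+1}$. If all were trivial, finite dimensionality and periodicity would supply an $L$ in Definition 1. Hence there is a nonzero $h\in\mathcal V_s$ for some $s$.

Choose $r$ with $\pm r\in\varepsilon\mathcal U$ and $g=Br\ne0$. Choose $t_0$ orthogonal to neither $g$ nor $h$, and rescale $t_0$ and $h$ so that $t_0^Tg=t_0^Th=\pi$. Let $t$ be a large odd multiple of $t_0$. Let $\varrho$ be the density of $w_k$, and set

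$$\gamma=\tfrac12\min\{\varrho(w):|w|\le1+|g+h|\},$$

$$\phi_k(w)=\cos\big(t^T(Ax_k+Bu_k+w)\big),\qquad E_k=\{w:|w|\le1,\ \phi_k(w)\le-\tfrac12\}.$$

Call step $k$ *open* if $k+1\equiv s\pmod P$ and $u_k\in\mathcal U_\varepsilon$. At an open step, the adversary observes $w_k$ and chooses

$$(u_k^a,\ w_k',\ h_k)=\begin{cases}(r,\ w_k+g+h,\ -h)&\text{with probability }\gamma\,1_{E_k}(w_k)/\varrho(w_k),\\ (-r,\ w_k-g-h,\ h)&\text{with probability }\gamma\,1_{E_k}(w_k-g-h)/\varrho(w_k),\\ (0,\ w_k,\ 0)&\text{otherwise.}\end{cases}$$

Each of the first two probabilities is at most $1/2$. At all other steps, the adversary takes the third option. In every case $Bu_k^a+w_k=w_k'+h_k$.

The passage from $w_k$ to $w_k'$ exchanges equal uniform masses on $E_k$ and $E_k+g+h$. Thus $w_k'$ has density $\varrho$ given the history up to $u_k$.

Let $e_0=0$ and $e_{k+1}=Ae_k+h_k$. Then $e_k\in\mathcal V_k$, so the bias $y_k^a=-Ce_k$ respects the trust schedule. The process $x_k'=x_k-e_k$ satisfies

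$$x'_{k+1}=Ax_k'+Bu_k+w_k',\qquad y_k=Cx_k'+v_k .$$

The defender's data therefore have exactly their attack-free law. In particular, an alarm has probability at most $\delta$, and the open steps have density $1/P$ almost surely.

Since $t^T(g+h)$ is a multiple of $2\pi$, the first two options occur only when $\phi_k(w_k)\le-1/2$. Since $t^Tg$ is an odd multiple of $\pi$, each of them makes $\cos(t^Tx_{k+1})=-\phi_k(w_k)$. This is an increase of at least one over the third option.

As $|t|\to\infty$, the fraction of the unit ball occupied by $E_k$ tends to $1/3$, uniformly in the phase of $\phi_k$. Hence, for all large $t$, the adversary intervenes at an open step with conditional probability $2\gamma\operatorname{vol}(E_k)\ge\gamma'$, where $\gamma'>0$ does not depend on $t$.

The conditional mean of $\phi_k(w_k)$ has magnitude at most $e^{-t^TQt/2}$. The strong law for bounded martingale differences gives, almost surely,

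$$\liminf_K\frac1K\sum_{k<K}\cos(t^Tx_k)\ge\frac{\gamma'}P-e^{-t^TQt/2}.$$

The same law applied to the nominal loop gives $\big|\int\cos(t^Tx)\,d\mu\big|\le e^{-t^TQt/2}$. For $t$ large, the empirical distribution under attack almost surely does not converge to $\mu$. Part (b) of Definition 2 therefore fails with probability at least $1-\delta$. ∎

### B. Required Time at Saturation

We next show that the rate in Theorem 1 cannot be improved when the adversary can leave the nominal trajectory and return to it unseen.

**Definition 4.** The plant *admits covert excursions* if there is an $L_0$ with the following property. For every $s$, there are inputs $r_s,\dots,r_{s+L_0-1}$ whose response $e_{k+1}=Ae_k+Br_k$, $e_s=0$, is not identically zero, ends at $e_{s+L_0}=0$, and satisfies $\Gamma_kCe_k=0$ throughout.

By counting dimensions, this holds for a periodic schedule in either of two cases:

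- The average number of trusted measurements per step is below $\operatorname{rank}B$.
- $B\ne0$ and the schedule contains $n+1$ consecutive steps with $\Gamma_k=0$.

In the second case the excursions can be confined to untrusted steps, so the next theorem also applies to the weaker adversary of [3].

**Theorem 4.** Suppose $Q\succ0$ and the plant admits covert excursions. Let $f(x)=x^TWx$ with $W\succ0$, and fix $m_2<\infty$. There are $c_*>0$ and $K_0$ such that the following holds for $K\ge K_0$ and $0\le M\le c_*K$.

Consider any defense that, with no attack, satisfies

$$\max_{k<K}\mathbb E|x_k|^2\le m_2,\qquad \mathbb E\,\#\{k<K:u_k\notin\mathcal U_\varepsilon\}\le M .$$

Let $\hat J$ be computed from its data up to a fixed finite time, and suppose that $\Pr(J_K\le\hat J)\ge7/8$ under every attack. Then, with no attack,

$$\Pr\Big(\hat J-J_K\ge\frac{c_*K}{\sqrt{M+1}}\Big)\ge\frac14 .$$

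*Proof.* **The attack.** Divide the horizon into $N=\lfloor K/L_0\rfloor$ blocks $I_j$ of length $L_0$ and a remainder. Only finitely many trust patterns occur on a block. After scaling, we can therefore choose uniformly bounded excursions on the blocks with $\pm r_k\in\varepsilon\mathcal U$ and

$$\kappa_j=\sum_{k\in I_j}e_k^TWe_k\ge\kappa>0 .$$

Let $\alpha=c_2/\sqrt{M+1}$, where $c_2\le1/2$ is fixed below. The adversary draws independent $\sigma_j$, equal to $\pm1$ with probability $\alpha/2$ each and to $0$ otherwise. With $\chi_k=1_{\{u_k\notin\mathcal U_\varepsilon\}}$, it applies

$$u_k^a=(1-\chi_k)\sigma_jr_k,\qquad y_k^a=-\sigma_jCe_k,\qquad k\in I_j ,$$

and it does nothing after the last block. Let $x_k'=x_k-\sigma_je_k$ and $w_k'=w_k-\chi_k\sigma_jBr_k$ on $I_j$, with $x_k'=x_k$ and $w_k'=w_k$ afterward. Then

$$x'_{k+1}=Ax_k'+Bu_k+w_k',\qquad y_k=Cx_k'+v_k .$$

Let $\Omega$ collect $x_0$, the defender's draws, and $(w_k',v_k)$ up to a finite time beyond $K$ at which $\hat J$ is available. The variables $x_k'$, $\chi_k$, and $\hat J$ are the same functions of $\Omega$ with or without the attack. Write $P_0$ and $P_1$ for the laws of $\Omega$ without and with the attack.

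**The attack is hard to detect.** Given the $\sigma_j$, the law of $\Omega$ has density $\prod_j\Lambda_j(\sigma_j)$ with respect to $P_0$, where

$$\Lambda_j(\sigma)=\exp\sum_{k\in I_j}\chi_k\Big(-\sigma(Br_k)^TQ^{-1}w_k'-\frac{\sigma^2}2(Br_k)^TQ^{-1}Br_k\Big).$$

Let $\bar\Lambda_j=\frac12(\Lambda_j(1)+\Lambda_j(-1))$. Then $\mathbb E_0\bar\Lambda_j=1$ and $dP_1/dP_0=\prod_j(1+\alpha(\bar\Lambda_j-1))$.

Call a block *marked* if it contains a step with $\chi_k=1$, and let $p_j$ be the $P_0$-probability that block $j$ is marked. Then $\sum_jp_j\le M$, and $\Lambda_j\equiv1$ on unmarked blocks. Conditioning at the first step of the block with $\chi_k=1$ and using Gaussian exponential moments gives

$$\mathbb E_0\big[\bar\Lambda_j^2\,1_{\{j\text{ marked}\}}\big]\le c_3p_j,\qquad\text{and hence}\qquad\mathbb E_0(\bar\Lambda_j-1)^2\le c_3p_j . \tag{9}$$

Here $c_3$ is a uniform bound on $\exp\sum_{k\in I_j}(Br_k)^TQ^{-1}Br_k$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, the relative entropy satisfies

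$$D(P_0\|P_1)\le\alpha^2\sum_j\mathbb E_0(\bar\Lambda_j-1)^2\le c_3c_2^2 .$$

By Pinsker's inequality, we can fix $c_2$ so that the total variation distance between $P_0$ and $P_1$ is at most $1/10$.

**The attack raises the cost.** Let $J_K'$ be the cost of $x'$, and let $X_j=2\sum_{k\in I_j}e_k^TWx_k'$. Then

$$J_K-J_K'=\sum_j(\sigma_j^2\kappa_j+\sigma_jX_j). \tag{10}$$

The density above is a product over blocks, so the $\sigma_j$ are independent given $\Omega$. On unmarked blocks they keep their prior law. On marked blocks, $\Pr(\sigma_j\ne0|\Omega)\le2\alpha\bar\Lambda_j$.

Let $\Xi=\sum_{j\text{ marked}}2\alpha\bar\Lambda_j|X_j|$. The bound $m_2$, (9), and the Cauchy–Schwarz inequality give

$$\mathbb E_0\Xi\le c\,\alpha\sum_j\sqrt{p_j}\le c\,\alpha\sqrt{NM}.$$

Call $\Omega$ *regular* if at least $N/2$ blocks are unmarked and $\Xi\le\kappa\alpha N/32$. By Markov's inequality, $\Omega$ is regular with $P_0$-probability at least $9/10$ if $c_*$ is small. Choose $K_0$ so that $\alpha N\ge32$.

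Condition on a regular $\Omega$. By Chebyshev's inequality, at least $\alpha N/4$ unmarked blocks have $\sigma_j\ne0$ with probability at least $3/4$. Given which ones do, the sum of their cross terms $\sigma_jX_j$ is symmetric, so it is nonnegative with probability at least $1/2$. Independently, by Markov's inequality, the marked blocks contribute at least $-\kappa\alpha N/8$ to (10) with probability at least $3/4$. Therefore

$$\Pr\big(J_K-J_K'\ge\kappa\alpha N/8\ \big|\ \Omega\big)\ge\frac9{32}. \tag{11}$$

**Conclusion.** Suppose that $\hat J<J_K'+\kappa\alpha N/8$ with $P_0$-probability greater than $3/4$. The intersection of this event with regularity has $P_0$-probability greater than $0.65$, and hence $P_1$-probability greater than $0.55$. By (11), the attack produces $J_K>\hat J$ with probability greater than $0.55\cdot9/32>1/8$. This contradicts the hypothesis on $\hat J$. With no attack $J_K'=J_K$, so the theorem follows after decreasing $c_*$. ∎

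Taking $q=M/(TK)$ in Theorem 1 gives slack $O(M+K/\sqrt M)$ with at most $M$ altered steps in expectation. When the hypotheses of both theorems hold, the optimal slack is therefore of order $K/\sqrt M$ for $1\le M\le K^{2/3}$. No such defense can make both the slack and the time near saturation $o(K^{2/3})$.

The case $M=0$ shows that approaching the limits is essential. A defense whose inputs stay in $\mathcal U_\varepsilon$, including any secret watermark that does so, has slack proportional to $K$.

## VII. Example

Consider two tanks in cascade, each with its own pump, where only the level sensor of the lower tank is trusted:

$$A=\begin{bmatrix}0.9&0\\0.1&0.9\end{bmatrix},\quad B=C=I,\quad \Gamma_k=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad \mathcal U=[-1,1]^2,\quad Q=R=10^{-4}I .$$

Suppose the nominal controller keeps both commands in $[-1/2,1/2]$. The adversary can add $1/2$ to the upper pump, which raises the upper level by $e_k=5(1-0.9^k)$. It cancels the extra inflow to the lower tank by adding $-0.1e_k$ to the lower pump, and it subtracts $e_k$ from the upper sensor. All applied inputs are feasible and the received outputs are unchanged. No detector attached to this controller can see the attack.

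The plant is observable from the trusted measurements with $L=1$. Writing components as second subscripts, the estimate of the upper level is

$$\tilde x_{s,1}=10\,(y_{s+1,2}-0.9y_{s,2}-u_{s,2})=x_{s,1}+\nu_{s,1}+10u^a_{s,2}.$$

A challenge whose direction has a positive first component sets $u_{s,2}=-1$ for one step. The adversary cannot turn the lower pump down any further, so $u^a_{s,2}\ge0$ and the extra inflow reaches the trusted sensor. The noise $\nu_{s,1}$ has variance $0.0281$, so the offset of $5$ is about $30$ standard deviations of that noise.

An adaptive adversary can act more subtly, but Theorem 1 covers every such strategy. Since there is one trusted measurement per step and $\operatorname{rank}B=2$, Theorem 4 also applies, and the rate $K/\sqrt M$ is optimal for this plant.

## VIII. Conclusion

We have shown that an adversary who shares the defender's actuator limits can be audited by occasionally driving the actuators to those limits. For the linear Gaussian systems considered here, observability from the trusted measurements then suffices to remove the long-run effect of every stealthy attack on the distribution of the state. For periodic schedules with nondegenerate process noise and a nonzero input matrix, it is also necessary. For plants with covert excursions and nondegenerate process noise, we determined the optimal order of the trade-off between time near saturation and undetected quadratic cost.

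Future work includes tolerating errors in the model and the actuator limits, treating nonlinear plants, and combining challenges with response mechanisms that enforce safety at each individual time step.
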